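# Leave-many-out Bounds for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected generalization error of kernel methods with weak regularization. For a convex loss that is the $s$-th power of a Lipschitz function ($s\ge2$), the leave-one-out analysis of Zhang (2003) bounds this error by the regularized risk times a factor of order $\kappa^s$, where $\kappa$ is an inverse regularization parameter. We reduce the factor to $\kappa^{s/2}\ln\kappa$ for every $s>2$, and to $\kappa\ln^2\kappa$ for every nonnegative smooth convex loss. Uniform convergence gives the exponent $s/2$ only with logarithms of the sample size $n$. Our full bounds match a lower bound up to constants for all $s>2$, and for smooth losses when $\kappa$ is at least a fixed power of $n$. They follow from a cross-validation inequality that holds on every data set.

## 1 Introduction

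A kernel method minimizes an empirical loss plus a multiple $\lambda$ of a squared Hilbert space norm. There are two standard ways to bound its risk. Uniform convergence uses only the norm of the solution. It applies for every $\lambda$, but for losses of quadratic or faster growth it brings in logarithms of the sample size. The leave-one-out analysis of Zhang (2003) uses only the stability of the solution. It has no such logarithms, but its bounds deteriorate quickly when $\lambda$ is small.

In this paper, we use the two properties together. The norm determines the polynomial part of the bound, and the stability enters only through a logarithm. This halves the exponent in Zhang's expected generalization bounds for regression and classification with $s\ge2$. The loss may be one-sided or have flat pieces, and we assume nothing about the kernel except that it is bounded.

Section 2 introduces the problem and reviews earlier bounds. Section 3 states the main theorem and the counting lemma behind it. Sections 4 and 5 prove the theorem for $s>2$ and for smooth losses. Section 6 gives applications and a lower bound, and Section 7 concludes.

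## 2 Cross-validation analysis and related works

Let $H$ be the reproducing kernel Hilbert space of a kernel with $K(x,x)\le M^2$. Given $n\ge2$ independent samples from a common distribution and $\lambda>0$, we consider

$$\hat p=\arg\min_{p\in H}\Big[\frac1n\sum_{i=1}^nL(p(x_i),x_i,y_i)+\lambda\|p\|^2\Big].\tag{1}$$

Its expected generalization error is $Q=E\,L(\hat p(x),x,y)$, where $(x,y)$ is a new sample.

**Assumption 2.1** *The loss is convex in its first argument, and $L=\phi^s$, where $s\ge2$ and $\phi\ge0$ is 1-Lipschitz in that argument. If $s=2$, then $L$ also has a 2-Lipschitz derivative in that argument.*

A nonnegative function with a 2-Lipschitz derivative satisfies $|L'|\le2\sqrt L$. Hence, after scaling, the case $s=2$ contains every nonnegative convex loss with a Lipschitz derivative.

We compare $Q$ with a number $F>0$ such that, for some $p\in H$,

$$E\big[L(p(x),x,y)+\lambda\|p\|^2\big]^{s-1}\le F^{s-1}.\tag{2}$$

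The inverse regularization parameter is

$$\kappa=\frac{M^2F^{1-2/s}}{\lambda n^{2/s}}.\tag{3}$$

For $s=2$, the number $F$ bounds the best regularized risk, and $\kappa=M^2/(\lambda n)$. We write $C$ for constants that depend only on $s$, and $a\wedge b=\min(a,b)$.

In this notation, Corollaries 5.1 and 6.1 of Zhang (2003), which treat powers of the $\epsilon$-insensitive and hinge losses, give

$$Q\le(1+s\kappa)^sF,\qquad\text{and}\qquad Q\le(1+\kappa)^2F\quad\text{if }s=2.\tag{4}$$

For bounded $\kappa$ these factors are constants, so we consider $\kappa\ge2$.

Later stability arguments do not lower the exponent in (4). For least squares, Mourtada and Rosasco (2022) obtain a spectrum-dependent bound whose approximation term keeps the factor $(1+\kappa)^2$. The stability results of Srebro et al. (2010) for smooth losses, and of Vaškevičius and Zhivotovskiy (2023) for least squares, require $\kappa=O(1)$. Work on uniform stability (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026) sharpens the deviation bounds, which remain linear in the stability parameter.

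Uniform convergence does give the exponent $s/2$, at a price that grows with $n$. For smooth losses, the bound of Srebro et al. (2010) leads to a factor $\kappa\ln^3n$. For $s>2$, the covering numbers of Zhang (2002) lead to $\kappa^{s/2}\ln n$. For least squares, matrix concentration costs one factor $\ln n$ in high dimension. Vaškevičius and Zhivotovskiy (2023) show that some norm-constrained minimizers incur this logarithm. To remove it, one must therefore use more than the norm and the training error of $\hat p$.

One also cannot improve the exponent by sharpening the leave-one-out inequality on each data set. Take the square loss, the linear kernel, labels equal to 1, and $n+1$ unit vectors forming a regular simplex. Without $x_i$, the solution is $-\kappa x_i/(1+\kappa/n)$. As $n\to\infty$, the leave-one-out error tends to $(1+\kappa)^2$, although the zero function has loss 1.

We therefore leave out a fixed fraction of the data. Consider a data set of size $N=n+\lceil2^{-17}n\rceil$, and write $L_i(p)=L(p(x_i),x_i,y_i)$. For $S\subset[N]=\{1,\dots,N\}$ of any size, let $p_S$ minimize

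$$J_S(p)=\frac1n\sum_{i\in S}L_i(p)+\lambda\|p\|^2.$$

The *leave-many-out error* is

$$Z=E_S\,\frac1{N-n}\sum_{i\notin S}L_i(p_S),$$

where $S$ is a uniformly random $n$-subset of $[N]$. For independent, identically distributed data, $EZ=Q$.

## 3 Kernel learning machines and leave-many-out bound

### 3.1 The main bound

Define $\ell=\ln(\kappa\wedge n)$ and

$$\Lambda=\begin{cases}\ell&\text{if }s>2,\\[2pt] \ell\,\ln\Big(2+\kappa\wedge\dfrac{\ln n}{\ln\kappa}\Big)&\text{if }s=2.\end{cases}$$

For $s=2$ we have $\Lambda\le C(\ln^2\kappa\wedge\ln n)$.

**Theorem 3.1** *Under Assumption 2.1, consider any data set of size $N$ and any positive $F\ge\min_pJ_{[N]}(p)$. If the parameter (3) satisfies $\kappa\ge2$, then*

$$Z\le C\,\kappa^{s/2}\Lambda\,F.$$

*If $s=2$, then also, for every $a>0$, the expected fraction of left-out points with $L_i(p_S)>a$ is at most $C\kappa\ell F/a$.*

The proof occupies the rest of this section and Sections 4 and 5. We first record the consequence that replaces (4).

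**Corollary 3.1** *Under Assumption 2.1 and (2), if $\kappa\ge2$, then*

$$Q\le C\,\kappa^{s/2}\Lambda\,F.$$

*If $s=2$, then also $\Pr[L(\hat p(x),x,y)>a]\le C\kappa\ell F/a$ for every $a>0$.*

*Proof.* Draw $N$ samples. With $p$ as in (2), let

$$Y=\max\Big\{1,\ \frac1{nF}\sum_{i=1}^N\big[L_i(p)+\lambda\|p\|^2\big]\Big\}.$$

Since $N\le2n$, Jensen's inequality gives $EY^{s-1}\le1+2^{s-1}$. Apply Theorem 3.1 with $YF$ in place of $F$, which replaces $\kappa$ by $\kappa Y^{1-2/s}$. For $s=2$, both claims follow by taking expectations. For $s>2$, the new value of $\Lambda$ is at most $\ell+(s/2-1)\ln Y\le2\ell Y^{s/2-1}$. Thus $Z\le C\kappa^{s/2}\ell FY^{s-1}$, and we again take expectations. □

### 3.2 Duality and stability

We normalize the problem. Let $W=\sqrt{F/\lambda}$, $w=p/W$ and $\xi_i=K(x_i,\cdot)/M$, so that $\|\xi_i\|\le1$. Let

$$\phi_i(w)=\frac{\phi(MW\langle w,\xi_i\rangle,x_i,y_i)}{MW},\qquad c=\frac{(MW)^s}{nF}=\kappa^{s/2}.$$

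Then $|\phi_i(w)-\phi_i(w')|\le|\langle w-w',\xi_i\rangle|$. The vector $w_S=p_S/W$ minimizes $c\sum_{i\in S}\phi_i(w)^s+\|w\|^2$, and the minimum is at most 1 for every $S\subset[N]$. Consequently

$$\|w_S\|\le1,\qquad\sum_{i\in S}\phi_i(w_S)^s\le1/c,\qquad\phi_i(w_S)\le\phi_i(w_{[N]})+2\le3\quad(i\in[N]).\tag{5}$$

Since $n/(N-n)\le2^{17}$, the first claim of Theorem 3.1 reduces to

$$\mathcal E:=E_S\sum_{i\notin S}\phi_i(w_S)^s\le C\Lambda.\tag{6}$$

If $n<2^{18}$, then $\mathcal E\le2\cdot3^s$, and both claims are immediate. We henceforth assume $n\ge2^{18}$. This gives $2^{-18}n+1\le N-n\le2^{-16}n$.

By the first order condition, $w_S=\sum_{i\in S}\alpha_i^S\xi_i$, where $-2\alpha_i^S/c$ is a subgradient at $w_S$ of $\phi_i^s$, viewed as a function of $\langle w,\xi_i\rangle$. Fix one such dual vector for each $S$, and extend it by zero outside $S$. With $t=s/(s-1)\le2$, we have

$$|\alpha_i^S|\le\frac{cs}2\phi_i(w_S)^{s-1},\qquad\sum_i|\alpha_i^S|^t\le\Gamma:=\frac{cs^2}4.\tag{7}$$

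The next lemma is a version, for several points, of Lemma 3.1 in Zhang (2003).

**Lemma 3.1** *Let $R=S\cup B$ be a disjoint union, $u=w_S-w_R$ and $u_i=\langle u,\xi_i\rangle$. Then*

$$\|u\|^2\le\sum_{i\in B}(-\alpha_i^Ru_i),\qquad-\alpha_i^Ru_i\le\frac c2\phi_i(w_S)^s\quad(i\in R).$$

*In particular $\|u\|\le\sum_{i\in B}|\alpha_i^R|$. If $s=2$, then also*

$$\sum_{i\in S}(\alpha_i^S-\alpha_i^R)^2\le\kappa\sum_{i\in B}(-\alpha_i^Ru_i).$$

*Proof.* Expanding $u$ gives

$$\|u\|^2=\sum_{i\in S}(\alpha_i^S-\alpha_i^R)u_i-\sum_{i\in B}\alpha_i^Ru_i.$$

Each term of the first sum is nonpositive because subgradients are monotone. If $s=2$, then $|\alpha_i^S-\alpha_i^R|\le\kappa|u_i|$, so that term is at most $-(\alpha_i^S-\alpha_i^R)^2/\kappa$. Finally, convexity gives $-\alpha_i^Ru_i\le\frac c2[\phi_i(w_S)^s-\phi_i(w_R)^s]$. □

Write $S+i=S\cup\{i\}$, and let $E_R$ denote the average over $(n+1)$-subsets. Double counting shows that for $f\ge0$,

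$$E_S\sum_{i\notin S}f(S+i,i)=\frac{N-n}{n+1}\,E_R\sum_{i\in R}f(R,i)\le E_R\sum_{i\in R}f(R,i).\tag{8}$$

Call $i\notin S$ *sensitive* if $\phi_i(w_S)\le2|\alpha_i^{S+i}|$. Lemma 3.1 gives $\phi_i(w_S)\le\phi_i(w_{S+i})+|\alpha_i^{S+i}|$. An index that is not sensitive therefore has $\phi_i(w_S)\le2\phi_i(w_{S+i})$. By (5) and (8), such indices contribute at most $2^s$ to $\mathcal E$.

We will count the remaining errors at the scales $\eta_k=2^{-k}$. Let $T_k$ be the number of $i\in S$ with $\phi_i(w_S)>2\eta_k$. Summing a geometric series for each $i$ gives

$$\sum_{k\ge1}\eta_k^sT_k\le\sum_{i\in S}\phi_i(w_S)^s\le1.\tag{9}$$

### 3.3 Recovering the training set

Suppose that $w_S$ has large errors on a set $A$ of $m$ left-out points. There are far fewer sets of size $n+m$ than of size $n$. So this situation must be rare if $S$ can be recovered from $S\cup A$ with little extra information.

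This form of counting comes from Razborov's (1995) proof of the switching lemma. It is also used by Alweiss et al. (2021) and Park and Pham (2024). We describe $A$ through the mistakes of a perceptron, as Zhang (2002) and Ben-David et al. (2009) describe predictors through online mistakes. The additional idea here is to locate the mistakes using the dual variables of the enlarged problem. Naming a mistake then costs about $\ln\kappa$ bits instead of $\ln n$.

We use the perceptron step of Novikoff (1962) in the following form. If $|\langle v-h,\xi_i\rangle|>\eta$, then adding $\pm\eta\xi_i$ to $h$, with the appropriate sign, decreases $\|v-h\|^2$ by more than $\eta^2$. We call this an *$\eta$-correction toward $v$*.

Fix $\eta>0$, a set $V\subset[N]$, integers $m\ge1$ and $q\ge0$, and $\Theta\ge e$. Let $\mathcal G$ be the set of sums of at most $q$ terms $\pm\eta\xi_i$ with $i\in V$, repetitions allowed. Fix also a list $I(R,g)\subset[N]$ for each $R\subset[N]$ and $g\in\mathcal G$.

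**Definition 3.1** *An $n$-subset $S$ is recoverable if there exist $A\subset V\setminus S$ with $|A|=m$, $g\in\mathcal G$ and $v\in H$ such that:*

*(a) $\phi_i(w_S)>6\eta$ for all $i\in A$, and at most $m$ indices $i\in S$ have $\phi_i(w_S)>2\eta$;*

*(b) $|\langle v-w_S,\xi_i\rangle|\le\eta$ for all $i\in V$, and $\|v-g\|^2\le\eta^2m/\ln\Theta$;*

*(c) whenever $B\subset A$ and $\|w_{S\cup B}-w_S\|^2\ge(q+1)\eta^2$, the list $I=I(S\cup B,g)$ is nonempty and $|B\cap I|\ge|I|/\Theta$.*

**Lemma 3.2** *If $|\mathcal G|\le e^m$, then a uniformly random $n$-subset is recoverable with probability at most $2^{-m}$.*

The proof is given in Appendix A.

## 4 Leave-many-out analysis for powers larger than two

We prove (6) for $s>2$. Let $\tau=\Gamma^{-1/(s-t)}$. A sensitive index with $\phi_i(w_S)\le\tau$ satisfies

$$\phi_i(w_S)^s\le\tau^{s-t}\,2^t|\alpha_i^{S+i}|^t.$$

By (7) and (8), these indices contribute at most 4 to $\mathcal E$. Let $A_k=\{i\notin S:6\eta_k<\phi_i(w_S)\le12\eta_k\}$. Then

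$$\mathcal E\le C+\sum_{k\ge1:\ 12\eta_k>\tau}(12\eta_k)^s\,E_S|A_k|.\tag{10}$$

Fix a scale $\eta=\eta_k$ in this sum and an integer $m\ge1$. In Definition 3.1 take $V=[N]$ and $q=0$, so that $\mathcal G=\{0\}$. Take also

$$I(R,0)=\{i\in R:|\alpha_i^R|\ge\eta/m\},\qquad\Theta=N\wedge(\Gamma m^2/\eta^2).$$

By (7), every list has at most $\Theta$ elements. If $|B|\le m$ and $\|w_{S\cup B}-w_S\|\ge\eta$, then Lemma 3.1 shows that $B$ meets $I(S\cup B,0)$. Thus (c) always holds.

Put $z=m\eta^2$. Since $\ln(1/\eta)\le C\ln\kappa$, we have

$$\ln\Theta\le\min\{\ln N,\ C\ln\kappa+2\ln z\}.$$

Hence $\ln\Theta\le z$ whenever $z\ge C_1\ell$, for a sufficiently large $C_1$ depending on $s$. In that case (b) holds with $g=0$ and $v=w_S$.

It follows that $S$ is recoverable whenever $|A_k|=m\ge T_k+C_1\ell/\eta_k^2$. Applying Lemma 3.2 for each $m$, we obtain

$$E_S|A_k|\le E_ST_k+C_1\ell/\eta_k^2+\sum_{m\ge1}m2^{-m}.$$

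Insert this in (10). By (9) and the convergence of $\sum_k\eta_k^{s-2}$, we get $\mathcal E\le C\ell$. This proves Theorem 3.1 for $s>2$. □

## 5 Leave-many-out analysis for smooth losses

When $s=2$, the last series diverges, and we cannot charge the whole norm of $w_S$ to every scale. We will start the recovery from a coarse approximation of $w_S$, so that each part of the norm is charged to only a few scales. To describe that approximation cheaply, we first restrict the indices that it uses.

In this section $c=\Gamma=\kappa$. Put $\rho=\kappa^2\wedge\ln N$, and note that $\rho\ge\max(\ell,4)$.

**Lemma 5.1** *There are sets $V_1\subset V_2\subset\cdots\subset[N]$, not depending on $S$, with $\sum_{k\ge1}\eta_k^2|V_k|\le e^{2\rho}$ and the following property. If*

$$A_k=\{i\in V_k\setminus S:6\eta_k<\phi_i(w_S)\le12\eta_k\},$$

*then the left-out indices outside $\bigcup_kA_k$ contribute at most $C$ to $\mathcal E$.*

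The proof is given in Appendix B. Now let $r=\lceil\log_2(2\rho/\ell)\rceil$. Then $r\ge1$, $2^r\le6\kappa^2$ and $r\ell\le C\Lambda$.

**Lemma 5.2** *For each $S$ there are vectors $g_k,v_k$ and nonnegative numbers $b_k,a_k$, for $k\ge1$, such that:*

- *$|\langle v_k-w_S,\xi_i\rangle|\le\eta_k$ and $|\langle g_k-w_S,\xi_i\rangle|\le2^r\eta_k$ for all $i\in V_k$;*
- *$g_k$ is a sum of at most $b_k$ terms $\pm\eta_k\xi_i$ with $i\in V_k$, and $\sum_k\eta_k^2b_k\le\ell/\rho$;*
- *$\|v_k-g_k\|^2\le3a_k$, where $a_k\le1$ and $\sum_ka_k\le r$.*

*Proof.* Let $h_j=0$ for $j\le0$. For $j\ge1$, obtain $h_j$ from $h_{j-1}$ by making $\eta_j$-corrections toward $w_S$, with indices in $V_{j+r}$, until none is possible. Put

$$d_j=\|w_S-h_{j-1}\|^2-\|w_S-h_j\|^2.$$

Stage $j$ has at most $d_j/\eta_j^2$ steps, and $\sum_jd_j\le1$. Set $v_k=h_k$ and $g_k=h_{k-r}$. The first claim follows from the stopping rule, and from $\|w_S\|\le1$ when $k\le r$.

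A step of stage $j\le k-r$ is a sum of $\eta_j/\eta_k$ terms $\pm\eta_k\xi_i$. We may therefore take $b_k=\sum_{1\le j\le k-r}d_j/(\eta_j\eta_k)$. This gives $\sum_k\eta_k^2b_k\le2^{1-r}\le\ell/\rho$.

Finally, consider a step $h\mapsto h\pm\eta_j\xi_i$ of a stage $j\le k$. The decreases of $\|h_k-h\|^2$ and of $\|w_S-h\|^2$ differ by at most $2\eta_j|\langle h_k-w_S,\xi_i\rangle|\le2\eta_j^2$. The first decrease is thus at most three times the second. Summing over the stages $k-r<j\le k$ proves the last claim with $a_k=\sum_{k-r<j\le k}d_j$. □

*Proof of Theorem 3.1 for $s=2$.* Let $\delta=1/(16\rho)$ and $\beta=2^{-r-3}\delta$. Put

$$\Theta=N\quad\text{if }\kappa>n,\qquad\Theta=\frac{72\cdot74\,\kappa^3}{\delta\beta^2}\quad\text{if }\kappa\le n.$$

In both cases $\ln\Theta\le C\ell$. Let $T_k'$ be the number of $i\in S$ with $\phi_i(w_S)\ge\beta\eta_k/\kappa$. As in (9), $\sum_k(\beta\eta_k/\kappa)^2T_k'\le4/(3\kappa)\le1$. Define

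$$m_k=T_k+(\beta/\kappa)^2T_k'+e^{-2\rho}|V_k|+8\rho b_k+3a_k\eta_k^{-2}\ln\Theta.$$

We claim that for all integers $k,m\ge1$,

$$\Pr\big[\,|A_k|=m\ge m_k\,\big]\le2^{-m}.\tag{11}$$

We may assume $m\ge e^{-2\rho}|V_k|$, since otherwise the event is empty. In Definition 3.1 take $\eta=\eta_k$, $V=V_k$ and $q=\lfloor m/(8\rho)\rfloor$. Counting multisets by their generating function gives $|\mathcal G|\le z^{-q}(1-z)^{-2|V|}$ for $0<z<1$. With $z=e^{-4\rho}$, this yields

$$\ln|\mathcal G|\le4\rho q+4|V|e^{-4\rho}\le m.$$

On the event in (11), take $A=A_k$, $g=g_k$ and $v=v_k$. By Lemma 5.2 and the definition of $m_k$, we have $g\in\mathcal G$, and (a) and (b) hold. It remains to choose lists that satisfy (c).

If $\kappa>n$, take $I(R,g)=R$. Then (c) holds because the sets $B$ in question are nonempty. If $\kappa\le n$, let $I(R,g)$ consist of the $i\in R\cap V$ such that

$$-\alpha_i^R\langle g-w_R,\xi_i\rangle+2^r\eta|\alpha_i^R|\ge\delta\eta^2.\tag{12}$$

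Consider $B$ as in (c). Let $R=S\cup B$ and $I=I(R,g)$, and let $u$ be as in Lemma 3.1. By the first claim of Lemma 5.2, the left side of (12) lies between $-\alpha_i^Ru_i$ and $-\alpha_i^Ru_i+2^{r+1}\eta|\alpha_i^R|$.

We first bound $|B\cap I|$ from below. By Lemma 3.1, the numbers $-\alpha_i^Ru_i$ with $i\in B$ sum to at least $(q+1)\eta^2\ge2\delta m\eta^2$. Each of them is at most $72\kappa\eta^2$, and those with $i\notin I$ are less than $\delta\eta^2$. Hence

$$|B\cap I|\ge\frac{\delta m}{72\kappa}.$$

Next we bound $|I|$ from above. Suppose that $i\in S\cap V$ satisfies both $\phi_i(w_S)<\beta\eta/\kappa$ and $|\alpha_i^R-\alpha_i^S|<\beta\eta$. Then $|\alpha_i^R|<2\beta\eta$ by (7). By Lemma 3.1, the left side of (12) is less than

$$\frac{\beta^2\eta^2}{2\kappa}+2^{r+2}\beta\eta^2\le\delta\eta^2,$$

so $i\notin I$. The first condition fails for at most $T_k'\le(\kappa/\beta)^2m$ indices. Lemma 3.1 gives $\sum_{i\in S}(\alpha_i^R-\alpha_i^S)^2\le72\kappa^2\eta^2m$, so the second fails for at most $72(\kappa/\beta)^2m$ indices. Adding the at most $m$ elements of $B$, we get $|I|\le74(\kappa/\beta)^2m$.

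The two bounds establish (c), and Lemma 3.2 proves (11).

It follows that $E_S|A_k|\le E_Sm_k+2$. After multiplication by $\eta_k^2$ and summation over $k$, the five terms of $m_k$ contribute at most $1$, $1$, $1$, $8\ell$ and $3r\ln\Theta$. Lemma 5.1 now gives

$$\mathcal E\le C+144\sum_{k\ge1}\eta_k^2E_S|A_k|\le Cr\ell\le C\Lambda.$$

For the second claim of the theorem, use $a_k\le1$ to get $E_S|A_k|\le C\ell/\eta_k^2$ at each scale. Given $\tau>0$, sum this over the scales with $12\eta_k>\tau$, and apply Markov's inequality to the indices outside $\bigcup_kA_k$. The expected number of $i\notin S$ with $\phi_i(w_S)>\tau$ is then at most $C\ell/\tau^2$. Since $L_i(p_S)=n\kappa F\,\phi_i(w_S)^2$, the claim follows on dividing by $N-n$. □

## 6 Analysis for some regression and classification formulations

Corollary 3.1 applies to the following losses from Zhang (2003):

- Regression with $\max(|p-y|-\epsilon,0)^s$, for $s\ge2$ and $\epsilon\ge0$.
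- Classification with $\max(1-py,0)^s$, for $s\ge2$ and $y=\pm1$.
- The Huber, modified Huber and logistic losses, with $s=2$.

For example, suppose that some nonzero $p_*\in H$ has zero loss, as in classification with a margin. Taking $F=\lambda\|p_*\|^2$, we obtain

$$Q\le C\,(M\|p_*\|)^s\,\Lambda/n$$

for every $\lambda$ with $\kappa\ge2$. The bound (4) has $\kappa^{s/2}$ in place of $\Lambda$. For the squared hinge loss with $\lambda=1/(n\ln^4n)$, the earlier results of Section 2 give the rates $\ln^4n/n$ and $\ln^3n/n$. Corollary 3.1 gives $(\ln\ln n)^2/n$.

We now show that the factor $\kappa^{s/2}\ell$ is necessary, both in regression and in classification. The example uses a coupon collector effect, as does Proposition 2.3 of Vaškevičius and Zhivotovskiy (2023). Their result concerns a badly chosen minimizer, whereas here an additional input forces the unique solution of (1) to make the error.

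**Theorem 6.1** *Let $s\ge2$, $n\ge3$ and $\kappa\ge640$. Let $L$ be $|p-y|^s$ or $\max(1-py,0)^s$. There are a linear kernel with $M=1$, a distribution, and numbers $\lambda,F$ satisfying (2) and (3), such that*

$$Q\ge C^{-1}\kappa^{s/2}\ell\,F.$$

*Proof.* Let $d=\lfloor\min(\kappa/640,n/2)^{1/2}\rfloor\ge1$ and $\pi=1-(2d)^{-1/n}$. Since $\ln(2d)\le d\le n$, we have

$$\frac{\ln(2d)}{2n}\le\pi\le\frac{\ln(2d)}n,\qquad d\pi\le\frac12.$$

Let $e_0,\dots,e_d$ be orthonormal, and let $y=1$ always. The input is $-e_j$ with probability $\pi$ for each $j=1,\dots,d$. Otherwise it is $\bar x=(e_0+\dots+e_d)/(2d)$.

The vector $3d\,e_0-\sum_{j\ge1}e_j$ has zero loss and squared norm at most $10d^2$. Put $F=n^{-1}(10d^2/\kappa)^{s/2}$ and $\lambda=F/(10d^2)$. Then (2) and (3) hold.

Let $U$ be the number of inputs $-e_j$ missing from the sample. We have $EU=1/2$ and $E[U(U-1)]\le1/4$, so $\Pr[U=1]\ge EU-E[U(U-1)]\ge1/4$. The input $\bar x$ is missing with probability at most $2^{-n}$. Thus, with probability at least $1/8$, the sample contains $\bar x$ and misses exactly one $-e_j$.

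On this event, consider the vector with coordinates $(3d-1)/2$ at positions $0$ and $j$, and $-1$ elsewhere. It has zero training loss and squared norm at most $9d^2/2$. Comparing objective values, we find that the coordinate $\hat p_0$ is at most $17d/8$, and that $\phi\le(nF)^{1/s}\le1/8$ at every training point.

Hence $\hat p_i\le-7/8$ for $i\ne0,j$, and $\sum_i\hat p_i\ge7d/4$. It follows that

$$1+\hat p_j\ge1+\frac78(3d-1)-\frac{17d}8\ge\frac d2.$$

The loss at the missing input is therefore at least $(d/2)^s$, and

$$Q\ge\frac\pi8\Big(\frac d2\Big)^s\ge\frac{\ln(2d)}{16\cdot40^{s/2}}\,\kappa^{s/2}F.$$

Finally, $\ln(2d)\ge\ell/C$, because $2d\ge2$ and $(2d)^2\ge(\kappa\wedge n)/640$. □

For $s=2$, the same example has loss at least $d^2/4$ with probability at least $\pi/8$. So the tail bound in Corollary 3.1 is also sharp up to a constant.

## 7 Summary

For every $s>2$, the worst-case ratio $Q/F$ under weak regularization is of order exactly $\kappa^{s/2}\ln(\kappa\wedge n)$, whereas the leave-one-out analysis gives $\kappa^s$. For smooth convex losses, we obtained the sharp order for the tail of the loss. We also obtained the sharp order for its mean when $\kappa\ge n^\gamma$ for a fixed $\gamma>0$.

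For smooth losses and smaller $\kappa$, our upper and lower bounds on the mean differ by the factor $\ln(2+\kappa\wedge(\ln n/\ln\kappa))$. We do not know whether this factor is needed for general smooth losses. Our constants are large and have not been optimized, so (4) remains preferable for moderate $\kappa$.

## A Proof of Lemma 3.2

We define a randomized procedure whose input is a set $R$ of size $n+m$. It has access to the whole data set, but not to $S$. It draws $g$ uniformly from $\mathcal G$, sets $h=g$, and starts with all indices unmarked. It then repeats the following round.

1. If some unmarked $i\in R\cap V$ has $\phi_i(h)>4\eta$, take the least such $i$. Choose uniformly among four actions: delete $i$ from $R$, mark $i$, add $\eta\xi_i$ to $h$, or subtract $\eta\xi_i$ from $h$.
2. Otherwise, leave the loop with probability $1/2$. If the loop continues, draw $i$ uniformly from $I(R,g)$ and add $\pm\eta\xi_i$ to $h$ with a uniformly random sign.

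After leaving the loop, the procedure draws $g'$ uniformly from $\mathcal G$. It deletes from $R$ a uniformly random subset of

$$X=\{i\in R\cap V:\phi_i(w_R+g')>4\eta\}$$

and outputs the result. There is no output if it must draw from an empty list or never leaves the loop.

Let $S$ be recoverable, with $A,g,v$ as in Definition 3.1, and run the procedure on $S\cup A$. It draws the right $g$ with probability at least $e^{-m}$. We now specify which later choices are *proper*. Proper choices keep $R=S\cup B$ with $B\subset A$, and never mark an element of $A$.

In a round of type 1, it is proper to delete $i$ if $i\in A$, and to mark $i$ if $i\in S$ and $\phi_i(w_S)>2\eta$. In the remaining case, $\phi_i(h)-\phi_i(w_S)>2\eta$. Then (b) gives $|\langle v-h,\xi_i\rangle|>\eta$, and the proper action is the $\eta$-correction toward $v$. The proper action has probability $1/4$.

In a round of type 2, it is proper to leave the loop if $\|w_R-w_S\|^2<(q+1)\eta^2$. Otherwise it is proper to draw an element of $B$ and make the $\eta$-correction toward $v$. This correction is available at every $i\in B$, because $\phi_i(h)\le4\eta$ while $\phi_i(w_S)>6\eta$. By (c), a proper correction is made with probability at least $1/(4\Theta)$.

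By (b), a proper run has at most $m/\ln\Theta\le m$ corrections. By (a), it has at most $m$ deletions and $m$ markings. It therefore leaves the loop within $3m+1\le4m$ rounds. Along every proper run, the product of the above lower bounds on the conditional probabilities is at least

$$4^{-4m}\,\Theta^{-m/\ln\Theta}=4^{-4m}e^{-m}.$$

By backward induction on the finite tree of proper runs, the loop is completed properly with at least this probability.

At the exit, start from $w_R$ and make $\eta$-corrections toward $w_S$, with indices in $V$, until none is possible. This takes at most $q$ steps. Hence some $g'\in\mathcal G$ satisfies $|\langle w_R+g'-w_S,\xi_i\rangle|\le\eta$ for all $i\in V$. It is drawn with probability at least $e^{-m}$. For this $g'$, condition (a) gives $B\subset X$ and $|X|\le2m$. So exactly $B$ is deleted with probability at least $4^{-m}$.

Altogether, the output on input $S\cup A$ is $S$ with probability at least $(2^{10}e^3)^{-m}\ge2^{-15m}$. For each input, the probabilities of the different outputs sum to at most 1. The number of recoverable sets is therefore at most

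$$2^{15m}\binom N{n+m}\le2^{15m}\Big(\frac{N-n}n\Big)^m\binom Nn\le2^{-m}\binom Nn.\qquad\square$$

## B Proof of Lemma 5.1

If $\rho=\ln N$, take $V_k=[N]$ for all $k$. By (5), every left-out index with positive loss then lies in some $A_k$. Assume from now on that $\rho=\kappa^2$.

The argument follows the principle of Friedgut's (1998) theorem that a function of small total influence depends mainly on a limited set of coordinates. We use the logarithmic Sobolev inequality of Lee and Yau (1998) for the Bernoulli–Laplace model. It states that there is a universal constant $C_0$ such that, for a uniformly random $b$-subset $R$ of $[N]$ with $0<b<N$ and any real function $f$,

$$\mathrm{Ent}(f^2)\le\frac{C_0}N\,\ln\frac{N^2}{b(N-b)}\ E\sum_{i\in R,\ j\notin R}\big(f(R-i+j)-f(R)\big)^2.$$

Here $\mathrm{Ent}(f^2)=E[f^2\ln(f^2/Ef^2)]$. For $b=n+1$, the logarithm on the right is bounded by an absolute constant.

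Lemma 3.1 with $B=\{i\}$ gives $\|\alpha^R-\alpha^{R-i}\|_2^2\le(1+\kappa)(\alpha_i^R)^2$. Passing through $R-i$, we obtain

$$\|\alpha^{R-i+j}-\alpha^R\|_2^2\le2(1+\kappa)\big[(\alpha_i^R)^2+(\alpha_j^{R-i+j})^2\big].$$

The two terms on the right have the same average over $(R,i,j)$. Apply the inequality of Lee and Yau to each coordinate of $\alpha^R$, sum, and use (7):

$$\sum_i\mathrm{Ent}\big((\alpha_i^R)^2\big)\le C\kappa\,E_R\|\alpha^R\|_2^2\le C\kappa^2.$$

Let $\mu_i=E_R(\alpha_i^R)^2$, so that $\sum_i\mu_i\le\kappa$. Since $z\ln z\ge-1$ for $z\ge0$, it follows that

$$\sum_iE_R\Big[(\alpha_i^R)^2\,\mathbf 1\{(\alpha_i^R)^2>e^\rho\mu_i\}\Big]\le\frac{C\kappa^2+\kappa}\rho\le C.\tag{13}$$

Define $V_k=\{i:\mu_i\ge e^{-\rho}\eta_k^2\}$. These sets increase with $k$, and

$$\sum_k\eta_k^2|V_k|\le\tfrac43\,e^\rho\kappa\le e^{2\rho}.$$

Suppose that $i\notin S$ is sensitive, that $6\eta_k<\phi_i(w_S)\le12\eta_k$, and that $i\notin V_k$. Then

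$$(\alpha_i^{S+i})^2\ge\phi_i(w_S)^2/4>\eta_k^2>e^\rho\mu_i.$$

By (8) and (13), all such indices together contribute at most $C$ to $\mathcal E$. The indices that are not sensitive contribute at most 4, as shown in Section 3.2. □

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. In *COLT*.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *COLT*.

Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35.

Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Annals of Probability*, 26:1855–1873.

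Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199. arXiv:2204.10309.

Razborov, A. A. (1995). Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*. Birkhäuser.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29. arXiv:2009.09304.

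Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437.
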